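# Individually Fair $k$-means Local Search Needs No Initialization: $O(k)$ Rounds from Any Start

Claude

*Autonomous unpublished manuscript*

## Abstract

Local search with $D^2$-sampled swaps is a standard fast method for $k$-means and for its individually fair variant. Existing analyses either assume a good initial solution or pay a factor $\log\Delta$ in the number of rounds, where $\Delta$ is the aspect ratio. Cui, Feng, and Huang (2026) designed a fair initialization to remove this factor. We ask whether the search needs an initialization at all, and show that it does not. In any metric space and from any feasible start, single-swap search reaches a constant-factor approximation in $O(k)$ rounds with probability $1-e^{-\Omega(k)}$. The bound is optimal, and it appears to be new even without fairness constraints. We also determine, up to boundary cases, the anchor parameters for which the statement holds. The smallest fairness factor they permit is $3+\sqrt2+\varepsilon$. For multi-swap searches with arbitrary acceptance rules, we show that the factor $\log(n\Delta)$ can be replaced by $O(k)$.

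## Introduction

The $k$-means problem asks for $k$ centers that minimize the sum of squared distances from $n$ data points to their nearest centers. Individual fairness (Jung, Kannan, and Lutz 2020) also asks that each point have a center about as close as its $(n/k)$-th nearest neighbor. Mahabadi and Vakilian (2020) combined the two goals and gave a bicriteria approximation by local search. Linear programming gives better guarantees at a higher running time (Negahbani and Chakrabarty 2021; Vakilian and Yalçıner 2022).

The scalable algorithms descend from LocalSearch++ (Lattanzi and Sohler 2019). Each round samples a point with probability proportional to its current cost and swaps it for the least useful center. Lattanzi and Sohler proved that $O(k\log\log k)$ rounds give a constant approximation after $k$-means++ seeding. Choo et al. (2020) reduced this to $\varepsilon k$ rounds, using structural properties of the seeding. Bateni et al. (2024) added fairness by keeping a center in each of several *anchor zones*, with a bound of $O(k\log(n\Delta))$ rounds. Cui, Feng, and Huang (2026) gave a multi-swap version with guarantee $(62,7)$. They removed its dependence on $\Delta$ by first running a separate constant-factor algorithm.

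This leaves three questions.

1. A poor start may cost $n\Delta^2$ times the optimum, and one round is only known to gain a $1/k$ fraction of the cost. Does the search really need a number of rounds that grows with $\Delta$?
2. If not, can the search alone match the $O(k)$ samples used by seeding followed by search?
3. Anchor zones forbid some swaps. For which zones does the search recover from every start?

For the first question, we show that the cost of any solution the search visits is carried by cells from a list of length $O(k)$. The list is fixed in advance, apart from rare additions. Our potential is the number of listed cells whose values fit into a small fraction of the current cost. It starts at $O(k)$ however bad the initial solution is.

For the second question, we show that with constant probability a round gains a constant fraction of the value of a cell that does not fit. This lowers the potential by a constant.

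For the third, we give a weighting of test swaps that works up to a threshold, and a planar instance that traps the search beyond it.

Let $\gamma$ be the separation of the anchors and $\theta$ the radius of their zones, both in units of the permitted radius. Put
$$m=\max\{\theta-1,\ \gamma-\theta-1\}.$$
Our results are as follows.

- For any sampling search with a per-round improvement guarantee, the number of rounds is independent of $n$, $\Delta$ and the start (Theorem 1).
- If $\theta>1$ and $\theta+1<\sqrt2\,m$, single-swap search reaches an $(O(1),\theta+\gamma)$-bicriteria approximation from every feasible start in $O(k)$ rounds (Theorem 2). The same round bound holds for ordinary LocalSearch++.
- Fewer than $k$ rounds do not suffice. If $\theta+1>\sqrt2\,m$, single-swap search has arbitrarily bad local optima (Theorem 3).

The cost constant in the fair setting is large, and we do not improve the ratio 62. Our proofs use only the triangle inequality, so optimal centers need not be centroids.

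## Preliminaries

Let $P$ be a multiset of $n$ points in a metric space with distance $\rho$. A *solution* $C$ is a list of $k$ points of the space, where repeated entries count as different centers. Its cost is $\mathrm{cost}(C)=\sum_{p\in P}\rho^2(p,C)$.

The *fair radius* $\delta(p)$ is the least $r$ for which the closed ball $B(p,r)$ contains at least $n/k$ data points. A solution is *$\alpha$-fair* if $\rho(p,C)\le\alpha\delta(p)$ for all $p\in P$. We fix an optimal $\alpha$-fair solution $C^*=(c_1^*,\dots,c_k^*)$, assumed to exist, and write $\mathrm{OPT}$ for its cost. A *$(\beta,\beta')$-bicriteria approximation* is $\beta'\alpha$-fair and costs at most $\beta\,\mathrm{OPT}$.

**Definition 1 (Anchors and Feasibility).** Fix $\gamma\ge2$ and $\theta\ge1$, and write $r_p=\alpha\delta(p)$. Repeatedly add to $S_0$ an uncovered point $a$ of least fair radius, and declare covered every $p$ with $\rho(p,a)\le\gamma r_p$. The *zone* of an anchor $a\in S_0$ is $B(a,\theta r_a)$. A solution is *feasible* if it meets every zone.

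This is the construction used by Cui, Feng, and Huang (2026). Distinct anchors satisfy
$$\rho(a,a')>\gamma\max\{r_a,r_{a'}\}.$$
The balls $B(a,r_a)$ are therefore disjoint. Each contains a center of $C^*$, so $|S_0|\le k$. Every $p$ lies within $\gamma r_p$ of an anchor $a$ with $r_a\le r_p$, so feasible solutions are $(\theta+\gamma)\alpha$-fair.

Our upper bounds also cover ordinary $k$-means. For that case take $S_0=\emptyset$ and let $C^*$ be an unconstrained optimum.

**Definition 2 (Sampling Search).** A *sampling search* starts from any feasible solution $C_0$ and repeats the following round while the cost is positive.

1. Draw $t$ independent samples from $P$, choosing $p$ with probability $\rho^2(p,C)/\mathrm{cost}(C)$.
2. Replace $C$ by a feasible solution of no larger cost, made of current centers, samples and anchors.

The search is *best-swap* if the new cost is also at most that of every feasible solution obtained by exchanging one center of $C$ for the first sample.

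LocalSearch++ and the algorithm of Bateni et al. (2024) are best-swap searches with $t=1$. The algorithm of Cui, Feng, and Huang (2026) is a sampling search that accepts swaps by a threshold rule.

Let $P_1^*,\dots,P_k^*$ be the partition of $P$ by nearest center of $C^*$. Put $w_i=|P_i^*|$ and $e_q=\rho(q,C^*)$. For the current solution $C$, write
$$\Gamma=\mathrm{cost}(C),\qquad D_i=\rho(c_i^*,C),\qquad x_i=w_iD_i^2,\qquad F=\sum_i x_i .$$
Since $|\rho(q,C)-D_i|\le e_q$ for $q\in P_i^*$, we have
$$|\sqrt F-\sqrt\Gamma|\le\sqrt{\mathrm{OPT}}.\tag{1}$$
In particular, $\Gamma/2\le F\le2\Gamma$ whenever $\Gamma\ge100\,\mathrm{OPT}$.

## Convergence Independent of Aspect Ratio

This section builds the potential and applies it to arbitrary sampling searches. Everything constructed here is used only in the analysis. We fix a power of two $M\ge16$ and numbers $\xi,\zeta\in(0,1)$.

Let $S$ be the set of points of $C^*$, $C_0$ and $S_0$, so that $|S|\le3k$. We build nested nets $N_\ell$ for $\ell\in\mathbb Z$. When $2^\ell$ is below the least distance in $S$, put $N_\ell=S$. For larger $\ell$, let $N_\ell$ be a maximal subset of $N_{\ell-1}$ with pairwise distances greater than $2^\ell$.

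Give each point of $N_{\ell-1}$ a parent in $N_\ell$ within distance $2^\ell$, namely itself if it belongs to $N_\ell$. Each $s\in S$ then has an ancestor in $N_\ell$ within distance $2\cdot2^\ell$.

**Definition 3 (Cells).** A *cell* of level $\ell$ is a pair $U=(\ell,u)$ with $u\in N_\ell$. Its members are the points of $S$ whose ancestor in $N_\ell$ is $u$. Let $P(U)$ be the union of the clusters $P_j^*$ with $c_j^*\in U$. The *value* of $U$ is
$$v(U)=|P(U)|\,(M2^\ell)^2 .$$
The cell is *crowded* if another point of $N_\ell$ lies within $8M2^\ell$ of $u$.

The member sets of the cells form a laminar family, and a cell of level $\ell$ has diameter at most $4\cdot2^\ell$. The following count is of the kind used for compressed net-trees (Har-Peled and Mendel 2006).

**Lemma 1.** *There are at most $6k\log_2(16M)$ crowded cells.*

*Proof.* Let $b=\log_2(16M)$. Call $(\ell,u)$ terminal if $u\in N_\ell\setminus N_{\ell+b}$. Each point of $S$ occurs in at most $b$ terminal cells.

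Suppose $(\ell,u)$ is crowded because of $u'$, and is not terminal. Then $u\in N_{\ell+b}$ and $\rho(u,u')\le2^{\ell+b}/2$. Hence $(\ell,u')$ is terminal, and we charge $(\ell,u)$ to it. At most one point of $N_{\ell+b}$ lies within $2^{\ell+b}/2$ of $u'$, so each terminal cell is charged at most once. The total is at most $2b|S|$. ∎

For an index $i$ with $x_i>0$, define $\ell_i$ by $M2^{\ell_i}\le D_i<2M2^{\ell_i}$. Let $U_i$ be the cell of level $\ell_i$ containing $c_i^*$. These cells are *active*. Which cells are active depends on $C$, but the value of a cell does not. Put $X(U)=\sum_{j:\,c_j^*\in U}x_j$.

**Lemma 2.** *Let $U$ be an active cell of level $\ell$.*

1. *Every $c_j^*\in U$ satisfies $\frac34M2^\ell\le D_j<\frac94M2^\ell$.*
2. *We have $X(U)\ge v(U)/2$ and $\sum_{i:\,U_i=U}x_i\le4v(U)$.*

*Moreover, each $c_j^*$ lies in at most two active cells, and the active cells have total value between $F/4$ and $4F$.*

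*Proof.* If $U=U_i$, then $|D_j-D_i|\le4\cdot2^\ell\le M2^\ell/4$. This gives the first claim. The second follows from the first and the definition of $\ell_i$. For a given $j$, the first claim leaves at most two possible levels. Summing the second claim over the active cells gives the bounds on their total value. ∎

An active cell need not be crowded, because sampled points create distances that do not occur in $S$. We now control these new scales.

Let $p\in P_j^*$ with $e_p>0$. Exactly two levels $\ell$ satisfy $M2^{\ell-1}\le e_p<M2^{\ell+1}$. We say that $p$ *spawns* the cells containing $c_j^*$ at these two levels.

**Lemma 3.** *Every active cell is crowded or is spawned by an earlier sample.*

*Proof.* Suppose $U_i=(\ell,u)$ is not crowded, and let $c\in C$ be nearest to $c_i^*$. Then $\rho(c,u)<(2M+2)2^\ell$.

A point $s\in S$ outside $U_i$ has $\rho(s,u)>(8M-2)2^\ell$, so $\rho(c,s)>(6M-4)2^\ell>D_i$. A point $s$ inside $U_i$ has $\rho(c,s)\ge(M-4)2^\ell\ge M2^{\ell-1}$.

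Thus $c\notin S$, so $c$ is an earlier sample. The same bounds show that its nearest center of $C^*$ lies in $U_i$ and that $M2^{\ell-1}\le e_c\le D_i<M2^{\ell+1}$. Hence $c$ spawns $U_i$. ∎

**Definition 4 (Diffuse Cells and Stray Points).** A cell $U$ of level $\ell$ is *diffuse* if it is contained in a cell $U'$ of level at least $\ell$ such that at least $\xi|P(U')|$ points $q\in P(U')$ have $e_q\ge M2^{\ell-1}$. A data point is *stray* if it spawns a cell that is not diffuse.

Diffuse cells are cheap, and stray samples are rare. The first fact follows from the usual argument for the dyadic maximal inequality.

**Lemma 4.** *The diffuse cells have total value at most $6\,\mathrm{OPT}/\xi$. If $\Gamma>100\,\mathrm{OPT}/\xi$, a sample is stray with probability at most $75\xi$.*

*Proof.* Fix $\ell$, and consider the sets $P(U')$ that witness diffuse cells of level $\ell$. The maximal ones are disjoint. So these diffuse cells hold at most $\xi^{-1}|\{q:M2^\ell\le2e_q\}|$ data points in total. Summing over $\ell$ bounds the total value by
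$$\frac1\xi\sum_q\ \sum_{\ell:\,M2^\ell\le2e_q}(M2^\ell)^2\le\frac{16}{3\xi}\,\mathrm{OPT}.$$

For the second claim, we bound the current cost of the stray points. A point $p\in P_i^*$ with $e_p\ge D_i/4$ has $\rho(p,C)\le5e_p$. All such points together cost at most $25\,\mathrm{OPT}$.

Now let $p\in P_i^*$ be stray with $e_p<D_i/4$. The cells it spawns have level below $\ell_i$, so they are contained in $U_i$. One of them is not diffuse. Therefore fewer than $\xi|P(U_i)|$ points $q\in P(U_i)$ have $e_q\ge e_p$.

For a given active cell $U$, fewer than $\xi|P(U)|$ points $p$ can have this property, as we see by taking the one with least $e_p$. Each of them has $\rho(p,C)\le\frac54D_i\le\frac52M2^{\ell_i}$. So they cost at most $\frac{25}4\xi v(U)$.

By Lemma 2, all stray points cost at most $25\,\mathrm{OPT}+25\xi F\le75\xi\Gamma$. ∎

The *list* $\mathcal L$ consists of the crowded cells of positive value and the cells spawned by the stray samples drawn so far. By Lemma 3, every active cell is listed or diffuse. Define the potential
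$$\Phi(\mathcal L,\Gamma)=\max\Big\{\sum_{U\in\mathcal L}z_U:\ 0\le z_U\le1,\ \sum_{U\in\mathcal L}z_Uv(U)\le\zeta\Gamma\Big\}.$$
The maximum is attained by taking cells greedily in increasing order of value, with ties broken in a fixed order. A cell is *packed* if this greedy solution has $z_U=1$. The packed cells have total value at most $\zeta\Gamma$.

**Lemma 5.** *We have $0\le\Phi\le|\mathcal L|$. The potential is nondecreasing in $\Gamma$, and adding one cell to $\mathcal L$ raises it by at most 1. If $U\in\mathcal L$ is not packed and $\Gamma'\le\Gamma$, then*
$$\Phi(\mathcal L,\Gamma')\le\Phi(\mathcal L,\Gamma)-\zeta\,\frac{\Gamma-\Gamma'}{v(U)} .$$

*Proof.* The first claims follow from the definition. Let $z$ and $z'$ be the greedy solutions for $\Gamma$ and $\Gamma'$, so that $z'\le z$. Since $U$ is not packed, both exhaust their budgets, and both use only cells of value at most $v(U)$. Hence
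$$\zeta(\Gamma-\Gamma')=\sum_V(z_V-z'_V)\,v(V)\le v(U)\sum_V(z_V-z'_V).\qquad∎$$

We can now answer the first question.

**Theorem 1.** *Let $\beta\ge1$ and $p_0,\lambda\in(0,1)$. Consider a sampling search with the following property: whenever $\Gamma>\beta\,\mathrm{OPT}$, the next round lowers the cost to at most $(1-\lambda)\Gamma$ with conditional probability at least $p_0$. Then, from any start, the expected number of rounds until $\Gamma\le\beta\,\mathrm{OPT}$ is*
$$O\!\left(\frac{k+\log\big(t/(p_0\lambda)\big)}{p_0\lambda}\right).$$

*Proof.* Take $M=16$, $\zeta=1/16$, $\xi=p_0\lambda/(19200\,t)$ and $A=200/\xi$.

Suppose $\Gamma>\max\{A,\beta\}\,\mathrm{OPT}$. The active cells have total value at least $F/4\ge\Gamma/8$. The diffuse and packed cells have total value at most $0.03\Gamma+\Gamma/16<\Gamma/8$. So some active cell $U$ is listed and not packed. It has $v(U)\le2F\le4\Gamma$.

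By Lemma 5, an improving round lowers $\Phi$ by at least $\lambda/64$ before the list is updated. By Lemma 4, the update raises $\Phi$ by at most $150t\xi=p_0\lambda/128$ in expectation. Thus $\Phi$ falls by at least $p_0\lambda/128$ per round in expectation. It is nonnegative and starts at no more than $48k$. By optional stopping, this phase lasts $O(k/(p_0\lambda))$ rounds in expectation.

After this phase, at most $\lceil(\ln A)/\lambda\rceil$ improving rounds are needed. Each takes at most $1/p_0$ rounds in expectation. ∎

The usual bound is $O(\log(n\Delta)/(p_0\lambda))$. Cui, Feng, and Huang (2026) state a per-round guarantee with $\beta=62$ and $1/(p_0\lambda)\le\mathrm{poly}(k)$. Given that guarantee, Theorem 1 yields their $O(nd\cdot\mathrm{poly}(k))$ running time without their initialization framework.

## Best-Swap Local Search in $O(k)$ Rounds

With $\lambda=\Theta(1/k)$ and constant $p_0$, Theorem 1 gives $O(k^2)$ rounds. To reach $O(k)$, we compare the gain of a swap with the value of the sampled cell.

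Throughout this section we assume that $(\theta,\gamma)$ is *admissible*, meaning that $\theta>1$ and $\theta+1<\sqrt2\,m$. Set
$$\kappa=\frac{\theta+1}{\theta-1},\qquad K=\kappa^2-1,\qquad K_1=\max\Big\{\frac12,\ \frac{(\theta+1)^2}{m^2}-1\Big\}<1 .$$

We start from the capture argument of Arya et al. (2004) and Kanungo et al. (2004), adapted to zones as in Bateni et al. (2024). For each anchor $a$, choose an index $i$ with $c_i^*\in B(a,r_a)$ and call it *anchored*. These indices are distinct. We write $r_i$ and $Z_i$ for the corresponding radius and zone.

Let $C$ be feasible, and let $f(i)$ be a center of $C$ nearest to $c_i^*$. Call $i$ *split* if it is anchored and $f(i)\notin Z_i$. For split $i$, let $h(i)$ be any center of $C$ in $Z_i$. Otherwise let $h(i)=f(i)$. Define the penalty
$$g_i=w_i\big(\rho^2(c_i^*,h(i))-D_i^2\big)\ge0,$$
which vanishes unless $i$ is split.

For split $i$ we have $\rho(c_i^*,h(i))\le(\theta+1)r_i$ and $D_i>(\theta-1)r_i$. If $f(i)$ lies in another zone $Z_j$, the separation of the anchors also gives $D_i>(\gamma-\theta-1)\max\{r_i,r_j\}$, and hence $D_i\ge mr_i$. So for every $i$,
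$$\rho(c_i^*,h(i))\le\kappa D_i,\qquad g_i\le Kx_i,\qquad g_i\le K_1x_i\ \text{ if $f(i)$ lies in a zone.}\tag{2}$$

A pair $(i,c)$ with $c\in C$ is *safe* if $h^{-1}(c)\subseteq\{i\}$. Its loss is
$$\mathrm{loss}(i,c)=\sum_{j\ne i:\ f(j)=c}g_j .$$
The penalties can be much larger than the costs $x_j$, so the test swaps must be weighted with care.

**Lemma 6.** *There is $\nu=\nu(\theta,\gamma)\in(0,1)$ with the following property. For every feasible $C$ there are weights $y(i,c)\ge0$ on safe pairs, totaling at most 2 at each index and at most 1 at each center, such that*
$$\sum_{(i,c)}y(i,c)\,\big(x_i-\mathrm{loss}(i,c)\big)\ge4\nu F .$$

*Proof.* If $\gamma\ge2\theta$, the zones are disjoint, and we set $\sigma=1$. Otherwise $m=\theta-1$, so $K<1$, and we set $\sigma=2$. In both cases $\sigma K/(1+K)<1$. Put
$$\varphi=\frac1{2(1+K)},\qquad \tau=\frac{\varphi K}{1+K},\qquad \eta=\frac{\varphi-\sigma\tau}6>0 .$$

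*Counting.* Call $i$ *private* if $h^{-1}(h(i))=\{i\}$, and *shared* otherwise. Call a center *lonely* if it is not in the image of $h$. Let $L$ be the number of lonely centers.

If $a$ centers have at least two preimages, there are exactly $a+L$ shared indices. Since $a+L\ge2a$, we get $a\le L$, so at most $2L$ indices are shared. When the zones are disjoint, each center has at most one anchored preimage. In both cases, at most $\sigma L$ indices are both shared and split.

Draw an arrow $j\to i$ when $j$ is split, $i$ is private and $f(j)=h(i)$. Each index has at most one outgoing arrow. Call an index *marked* if it is shared or is reachable from a shared index.

For lonely $c$, let $J(c)$ be the set of marked $j$ with $f(j)=c$. Such a $j$ is split and has no outgoing arrow. It therefore ends a path, possibly of length zero, that starts at a shared split index. Different ends have different starts, so $\sum_c|J(c)|\le\sigma L$.

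It follows that at least $L/3$ lonely centers have $|J(c)|\le\sigma$. Call these *usable*. Assign the shared indices to usable centers, at most six to each.

*Weights.* Let $b_i=\eta$ if $i$ is marked, and $b_i=1$ otherwise. Add up the following contributions.

- For private $i$, give $(i,h(i))$ weight $b_i$ if $i$ is anchored, and weight $\varphi b_i$ if it is not.
- For shared $i$ assigned to $c$, give $(i,c)$ weight $\eta$.
- For usable $c$ and $j\in J(c)$, give $(j,c)$ weight $\tau$.

All these pairs are safe. A usable center receives at most $6\eta+\sigma\tau=\varphi$, and any other center receives at most 1. An index receives at most $1+\tau\le2$.

*The sum.* Put $y_j=\sum_cy(j,c)$ and $y_j'=\sum_{i\ne j}y(i,f(j))$. The sum in the lemma equals $\sum_j(y_jx_j-y_j'g_j)$.

If $j$ is not split, its term is at least $\eta\varphi x_j$. If $j$ is split, then $y_j\ge b_j$, and there are four cases.

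1. Suppose $f(j)=h(i)$ with $i$ private. Then $j\to i$, so $b_i\le b_j$. If $i$ is anchored, $f(j)$ lies in a zone. If it is not, $y_j'=\varphi b_i$ and $\varphi K\le1/2$. Either way, (2) gives $y_j'g_j\le b_jK_1x_j$. The term is at least $\eta(1-K_1)x_j$.
2. Suppose $f(j)$ is usable and $j$ is unmarked. Then $y_j\ge1$ and $y_j'g_j\le\varphi Kx_j$. The term is at least $x_j/2$.
3. Suppose $f(j)$ is usable and $j$ is marked. Then $y_j\ge\eta+\tau$ and $y_j'g_j\le(\varphi-\tau)Kx_j=\tau x_j$. The term is at least $\eta x_j$.
4. Otherwise $y_j'=0$, and the term is at least $\eta x_j$.

So $\nu=\frac14\eta\min\{\varphi,1-K_1\}$ suffices. ∎

We now pass from optimal centers to sampled points. As in Aggarwal, Deshpande, and Kannan (2009) and Lattanzi and Sohler (2019), we use a core of points close to each optimal center. Fix $\zeta=\nu/16$ and a power of two $M\ge\max\{16,\kappa,\sqrt{98/\nu}\}$.

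**Lemma 7.** *For each $\xi$ there is $A=A(\theta,\gamma,\xi)\ge100/\xi$ such that the following holds whenever $\Gamma>A\cdot\mathrm{OPT}$. With probability at least $\nu/4$ over a sample $p$, some feasible single swap bringing in $p$ lowers the cost by at least $\nu\,v(U)/8$, for a cell $U$ that is listed and not packed.*

*Proof.* For $q\in P_j^*$, put $\mathrm{err}(q)=e_q^2+2(\kappa+1)D_je_q$, and extend this additively to sets. By Cauchy–Schwarz,
$$E:=\mathrm{err}(P)\le\mathrm{OPT}+2(\kappa+1)\sqrt{F\cdot\mathrm{OPT}} .$$
We have $\rho^2(q,C)\ge D_j^2-2D_je_q$. Hence any point $c'$ with $\rho(c',c_j^*)\le\kappa D_j$ satisfies
$$\rho^2(q,c')-\rho^2(q,C)\le\rho^2(c',c_j^*)-D_j^2+\mathrm{err}(q).\tag{3}$$

*Good indices.* Partition $P$ into sets $V_c$ by nearest center $c\in C$. Call $i$ *good* if some safe pair $(i,c)$ satisfies
$$\mathrm{loss}(i,c)+\mathrm{err}(V_c)\le(1-\nu)x_i.\tag{4}$$
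By Lemma 6,
$$4\nu F-E\le\sum_{(i,c)} y(i,c)\big(x_i-\mathrm{loss}(i,c)-\mathrm{err}(V_c)\big)\le2\sum_{i\text{ good}}x_i+2\nu F .$$
So the good indices have total $x_i$ at least $\nu F-E/2$.

Call an active cell $U$ *noisy* if $\mathrm{err}(P(U))>\nu\,v(U)/8$. Each $c_j^*$ lies in at most two active cells, so the noisy cells have total value at most $16E/\nu$.

Let $G$ be the set of good indices $i$ with $x_i>0$ for which $U_i$ is not noisy, diffuse or packed. These cells $U_i$ are listed. By Lemmas 2 and 4,
$$\sum_{i\in G}x_i\ge\nu F-\frac E2-\frac{64E}\nu-\frac{24\,\mathrm{OPT}}\xi-\frac{\nu\Gamma}4 .$$
By (1), $F/\Gamma\to1$ and $E/\Gamma\to0$ uniformly as $A\to\infty$. For large $A$, the right side is therefore at least $\nu\Gamma/2$.

*Sampling a core.* The *core* of $i\in G$ is $\{p\in P_i^*:e_p\le2^{\ell_i}\}$. A core point has $\rho^2(p,C)\ge(1-1/M)^2D_i^2\ge\frac34D_i^2$. Any other $q\in P_i^*$ has $D_i^2\le4M^2e_q^2$. The cores thus have total current cost at least
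$$\tfrac34\big(\nu\Gamma/2-4M^2\,\mathrm{OPT}\big),$$
which is at least $\nu\Gamma/4$ for large $A$.

*Feasibility.* Let $p$ lie in the core of $i\in G$. Take $c$ as in (4), and exchange $c$ for $p$. Each zone $Z_j$ with $j\ne i$ keeps $h(j)$, because the pair is safe. If $i$ is anchored, then
$$e_p\le D_i/M\le(\theta+1)r_i/\kappa=(\theta-1)r_i,$$
so $p\in Z_i$. The swap is feasible.

*Gain.* Put $U=U_i$ and reassign points as follows.

- Send all of $P(U)$ to $p$. For $c_j^*\in U$, Lemma 2 gives $\rho(p,c_j^*)\le5\cdot2^{\ell_i}\le7D_j/M$.
- Send each $q\in V_c\cap P_j^*$ with $c_j^*\notin U$ to $f(j)$ if $f(j)\ne c$, and to $h(j)$ otherwise. Here $j\ne i$, so $h(j)\ne c$.
- Leave all other points with their centers.

By (2) and (3), the cost falls by at least
$$(1-49/M^2)\,X(U)-\mathrm{err}(P(U))-\mathrm{loss}(i,c)-\mathrm{err}(V_c).$$
By (4), the bound $x_i\le X(U)$ and the choice of $M$, this is at least $\frac\nu2X(U)-\mathrm{err}(P(U))$. Since $X(U)\ge v(U)/2$ and $U$ is not noisy, the gain is at least $\nu\,v(U)/8$. ∎

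Combining Lemmas 4, 5 and 7 gives the main result.

**Theorem 2.** *Let $(\theta,\gamma)$ be admissible and let $t\ge1$. There are constants $A$ and $B$, depending only on $\theta,\gamma,t$, such that the following holds in every metric space. For any best-swap search, any feasible start and any $T\ge Bk$, the solution $C_T$ after $T$ rounds is $(\theta+\gamma)\alpha$-fair and satisfies*
$$\Pr\big[\mathrm{cost}(C_T)>A\cdot\mathrm{OPT}\big]\le e^{-T/B}.$$

*Proof.* Fairness follows from feasibility. Put $\mu=\nu^3/1024$ and $\xi=\mu/(150t)$, and take $A$ from Lemma 7.

Consider a round that begins with $\Gamma>A\cdot\mathrm{OPT}$. Call it successful if the event of Lemma 7 occurs for its first sample. Define
$$Y=2\cdot(\text{number of stray samples})-\frac{\nu^2}{128}\cdot\mathbf 1[\text{the round is successful}].$$
By Lemma 5 and the best-swap property, the round changes $\Phi$ by at most $Y$. We have $Y\in[-1,2t]$. Conditional on the past,
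$$\mathbb E[Y]\le150t\xi-\nu^3/512=-\mu .$$
Once the cost is at most $A\cdot\mathrm{OPT}$, set $Y=-\mu$ in all later rounds.

By Lemma 1, the initial potential $\Phi_0$ is $O(k)$. If $\mathrm{cost}(C_T)>A\cdot\mathrm{OPT}$, then $\Phi\ge0$ forces $Y_1+\dots+Y_T\ge-\Phi_0$. For $T\ge2\Phi_0/\mu$, the Azuma–Hoeffding inequality bounds the probability of this event by
$$\exp\!\Big(-\frac{\mu^2T}{2(2t+1)^2}\Big).\qquad∎$$

**Corollary 1.** *Fix $\varepsilon>0$. Given $P\subseteq\mathbb R^d$ and its fair radii, single-swap search started from the anchors and arbitrary further centers finds an $(O_\varepsilon(1),\,3+\sqrt2+\varepsilon)$-bicriteria approximation. It takes $O_\varepsilon(nk(d+\log k))$ time and succeeds with probability at least $1-e^{-k}$.*

*Proof.* Take $\theta$ slightly above 1 and $\gamma$ slightly above $(1+1/\sqrt2)(\theta+1)$. This pair is admissible. Computing the anchors takes $O(ndk)$ time.

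As in Choo et al. (2020), keep each point's distances to the centers in a search tree. After a sample is added, the two smallest distances of each point give all removal costs in $O(n)$ time. A center is removable unless it is alone in some zone. A round therefore takes $O(n(d+\log k))$ time. ∎

**Corollary 2.** *For ordinary Euclidean $k$-means, LocalSearch++ started from any $k$ centers reaches a 500-approximation in $O(k)$ rounds with probability $1-e^{-\Omega(k)}$.*

*Proof.* Theorem 2 with $S_0=\emptyset$ gives cost at most $A\cdot\mathrm{OPT}$ after $O(k)$ rounds. Lemma 3 of Lattanzi and Sohler (2019) states that, while the cost exceeds $500\,\mathrm{OPT}$, a round multiplies it by at most $1-1/(100k)$ with probability at least $1/1000$. We need at most $\lceil100k\ln A\rceil$ such rounds, and a Chernoff bound finishes the proof. ∎

## Lower Bounds

One planar instance shows that both the round bound and the admissibility threshold are tight.

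**Theorem 3.** *Fix $\theta\ge1$, $\gamma\ge2$, $t\ge1$ and $R\ge1$. For every large $k$ there is an instance in $\mathbb R^2$, with $\alpha=1$ and exactly $k$ anchors, that has the following properties.*

1. *Every sampling search started from the anchors needs at least $k/t$ rounds to reach cost $R\cdot\mathrm{OPT}$.*
2. *If $\theta+1>\sqrt{t+1}\,\max\{m,1\}$, some feasible solution costs more than $R\cdot\mathrm{OPT}$, and every feasible exchange of between 1 and $t$ of its centers for data points raises its cost.*

*Proof.* Choose $D>\max\{m,1\}$. Under the hypothesis of part 2, also require $(t+1)D^2<(\theta+1)^2$. Put $s=D+\theta+1$ and $\epsilon=\min\{1/4,(D-1)/2\}$. Then $s>\max\{2\theta,\gamma,3\}$.

Take a circle of circumference $ks$, and let $\chi(x)$ be the length of the chord of an arc of length $x$. On $[0,ks/2]$ the function $\chi$ is increasing and concave, and $\chi(x)\to x$ as $k\to\infty$.

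For $i\in\mathbb Z_k$, group $i$ consists of $N$ points, given by their arc positions:

- one point $b_i$ at $is-\epsilon$;
- one point $a_i$ at $is$;
- $N-2$ points at $o_i=is+1$.

We take $k>t$ large, and then $N$ large.

Each group spans an arc of length $1+\epsilon$, and the gaps between groups have the greater length $s-1-\epsilon$. Since $n/k=N$, we get $\delta(a_i)=\chi(1)$ and $\delta(b_i)=\delta(o_i)=\chi(1+\epsilon)$.

For large $k$, the inequality $s>\gamma$ makes the anchors exactly the points $a_i$. The zones are disjoint because $s>2\theta$. The zone of $a_i$ contains no point of another group because $s-1>\theta$. The solution $(o_i)_i$ is 1-fair, so $\mathrm{OPT}\le3k$.

For part 1, all centers remain data points. Until every location $o_i$ has been sampled, the cost is at least $(N-2)\chi(1)^2$. This exceeds $3kR$ for large $N$.

For part 2, put a center $c_i$ at arc position $is-\theta$. By concavity, $\chi(\theta)\le\theta\chi(1)$, so this solution is feasible. The center nearest to $o_i$ is $c_{i+1}$, at arc distance $D$. The cost is at least $k(N-2)\chi(D)^2$, which exceeds $R\cdot\mathrm{OPT}$ for large $N$.

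A feasible exchange replaces each $c_i$, for $i$ in some set $I$ with $1\le|I|\le t$, by a point of group $i$. For $i\in I$, the squared distance of $o_i$ falls by at most $\chi(D)^2$.

For $j\notin I$, every new center is at arc distance at least $s-1-\epsilon>\theta+1$ from $o_j$, so $o_j$ gains nothing. Moreover, some $j\notin I$ has $j+1\in I$. The distance of that $o_j$ rises from $\chi(D)$ to $\chi(\theta+1)$.

The points $a_i$ and $b_i$ together gain at most their old cost, which is at most $2k\theta^2$. So the cost rises by at least
$$(N-2)\big(\chi(\theta+1)^2-(t+1)\chi(D)^2\big)-2k\theta^2 .$$
This is positive for large $k$ and then large $N$. ∎

For $t=1$, the hypothesis of part 2 is equivalent to $\theta+1>\sqrt2\,m$, because $\theta+1\ge2$. If $\theta+\gamma<3+\sqrt2$, then $m<\sqrt2$ and the hypothesis holds. So $3+\sqrt2$ is the infimum of $\theta+\gamma$ over the parameters for which single-swap search succeeds from every start.

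Theorem 3 also bears on parameters used in earlier work.

Bateni et al. (2024) take $\theta=\gamma$. Lemma 3.1 of their arXiv version asserts, for $\gamma\ge3$, that every solution costing more than $2000\,\mathrm{OPT}$ is improved with constant probability. Part 2 contradicts this for $3\le\gamma<3+2\sqrt2$. Their model takes the radii as input and requires centers to be data points. To fit it, add the points $c_i$ to $P$ with very large radii and keep the other radii. We do not claim that their initial solution leads into this trap. For $\gamma>3+2\sqrt2$, Theorem 2 shows that their algorithm succeeds in $O(k)$ rounds.

The experiments of Cui, Feng, and Huang (2026) use $\theta=\gamma=2$, which differs from the setting of their theorem. For these values, part 2 gives arbitrarily bad local optima for every $t\le7$.

## Conclusion

The number of rounds of sampled local search is governed by the $O(k)$ cells that can carry cost, whatever the aspect ratio or the initial solution. With admissible anchor zones, or with no zones at all, $\Theta(k)$ single-swap rounds are necessary and sufficient for a constant approximation from an arbitrary start.

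We have not settled the boundary cases $\theta=1$ and $\theta+1=\sqrt2\,m$, or the exact threshold for $t\ge2$. It also remains open whether $(1+\varepsilon)k$ rounds suffice from any start in the unconstrained problem.
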